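# Near-Optimal Timing of Communication in Decentralized MDPs with Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decomposition mechanisms of Goldman and Zilberstein, agents follow local behaviors until one of them calls a costly exchange of information, which interrupts the whole team. Even when the behaviors are given, the decisions about when to call remain coupled. This paper asks whether those decisions can be made near-optimally in polynomial time, and shows that they can. The result holds for any number of agents with independent transitions and for an arbitrary bounded joint reward, available only through a subroutine. With $n$ agents, $m$ local states and horizon $T$, one exchange can be timed to within $\varepsilon$ of optimal in time $(T/\varepsilon)^{\tilde O(1/\varepsilon^2)}(nm)^{O(1)}$, although there are $m^n$ global states. Repeating the construction gives a polynomial-time additive approximation scheme whenever an exchange costs a fixed fraction of the reward range. We also show that the exponent $1/\varepsilon^2$ is essentially optimal, already for two agents, unless 3SAT has algorithms with running time $2^{N^{1-\Omega(1)}}$.

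## 1. Introduction

Decentralized Markov decision processes describe teams whose members share a reward but see different parts of the state. Optimal planning is NEXP-complete in general (Bernstein et al., 2002), and remains NP-hard when transitions and observations are independent (Becker et al., 2004). Goldman and Zilberstein (2008) proposed to make planning manageable through communication. Each agent follows a local behavior until some agent calls an exchange. The global state is then revealed and new behaviors are assigned.

When the behaviors come from a designer or from a short list, only the timing of the exchanges remains to be planned. Goldman and Zilberstein give two polynomial algorithms for this situation. LGO-MSBPI fixes the time of the next exchange in advance. The myopic-greedy approach calls as soon as calling now looks better than never calling. Neither is guaranteed to be near the best timing, and Section 3 shows that both can lose almost the entire value of communication. This raises a question about the premise of the approach: *is deciding when to communicate really easier than deciding what to do?*

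Earlier work leaves this open. Becker et al. (2009) analyze failures of myopic communication and improve on it by relaxing the myopic assumption. The closest model is the decentralized monitoring problem of Carlin and Zilberstein (2011), in which agents watch independent processes and decide when the team should stop. Like decentralized detection (Tsitsiklis & Athans, 1985), it is NP-hard to solve exactly. Bedaywi et al. (2026) construct useful protocols for two agents in polynomial time, but for a single decision and with more communication than the protocol they compete against.

General approximation methods do not settle the question either. With one time step and a fixed number of agents, timing is a cut-norm problem and has an approximation scheme (Frieze & Kannan, 1999). With a long horizon, calling times resemble the answers in a free game. The algorithms of Aaronson, Impagliazzo and Moshkovitz (2014) for such games are quasi-polynomial in the size of the joint payoff table, which is itself exponential in the number of players.

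We answer the question affirmatively. To our knowledge, we give the first approximation scheme for timing that is polynomial in the horizon, the number of local states and the number of agents. It requires no symmetry, sparse interaction or additive structure. We also prove a nearly matching conditional lower bound on its exponent. The same hypothesis excludes any such scheme for choosing domain actions.

The algorithm builds on exhaustive sampling, in which one guesses what an optimal solution does on a small sample and responds to the guess block by block (Arora, Karger, & Karpinski, 1999; Goldreich, Goldwasser, & Ron, 1998). Important agents are isolated by random grouping, as in color-coding (Alon, Yuster, & Zwick, 1995). Three further observations are specific to interruption:

- Only the first call matters, so a near-optimal team intends to make $O(\log(1/\varepsilon))$ calls on average, however large it is.
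- The effect of teammates who call earlier can be estimated from a small sample with exact times. The effect of those who have not yet called needs a larger sample, but only rounded times.
- The main planning errors are proportional to the probability of calling. A small artificial charge on calls keeps them from accumulating over the agents.

Section 2 defines the timing problem and Section 3 isolates the choice of the first call. Section 4 presents the algorithm, and Section 5 extends it to repeated communication. Section 6 contains the lower bounds. Section 7 discusses the results.

## 2. The Timing Model

We use the model of Goldman and Zilberstein (2008) with $n$ agents, independent transitions and locally observed states. An exchange has a cost but takes no time.

**Definition 1 (Timing Problem).** A timing problem consists of the following:

- A horizon $T$ and local state sets $S_1,\dots,S_n$, each of size at most $m$. The global state lies in $S=\prod_i S_i$, and its value at time $0$ is known to all.
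- Local transition probabilities $P_i(s_i'\mid s_i,a_i)$. Agents move independently, and agent $i$ observes $s_i$.
- A joint reward $R(s,a,s')\ge 0$, scaled so that the total reward from any state and time up to the horizon is at most $1$. Both $P_i$ and $R$ may depend on time.
- A cost $c\in[0,1]$ for each exchange.
- For each global state $s$ and time $t$, a nonempty menu $M(s,t)$ of at most $b$ joint behaviors. A joint behavior gives each agent a map from local state and time to domain actions.

The reward and the menus are supplied by subroutines. A subroutine call, an arithmetic operation and a random draw each count as one step.

**Definition 2 (Mechanism).** The team is *synchronized* at time $0$ and after every exchange. When it is synchronized at $(s,t)$, a mechanism selects a behavior from $M(s,t)$ and a rule for each agent. The rule uses that agent's observations to decide whether to call at times $t+1,\dots,T-1$. The first call causes an exchange, which costs $c$ and reveals the global state. The value $V(\mu)$ of a mechanism $\mu$ is its expected reward minus its expected cost.

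The myopic-greedy approach addresses the case $b=1$. LGO-MSBPI uses a menu of goal-oriented behaviors and only rules that call at a predetermined time. We compete against all rules.

## 3. The First-Call Problem

Once a behavior is selected, the agents are independent Markov chains.

**Definition 3 (First-Call Problem).** We are given independent Markov chains $X_i(1),\dots,X_i(T)$, for $i=1,\dots,n$, each with at most $m$ states and known, possibly time-dependent, transitions. A subroutine evaluates payoffs $f_t:S\to[-1,1]$ for $t\le T$. We set $f_{T+1}=0$. For a joint trajectory $x$, we write $f_t(x)$ for $f_t(x(t))$.

A *rule* for agent $i$ is a stopping time $\theta_i\in\{1,\dots,T+1\}$ of $X_i$, where $T+1$ means silence. Its *mass* is $p(\theta_i)=\Pr(\theta_i\le T)$. A *profile* $\theta=(\theta_1,\dots,\theta_n)$ has value
$$J(\theta)=\mathbb E\, f_{\min_i\theta_i}(X),$$
and $\mathrm{OPT}$ is the largest value of a profile.

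The chains are defined up to time $T$ regardless of any calls. Thus $\theta_i$ is the time at which agent $i$ would call if nobody interrupted it. Randomized rules are mixtures of deterministic ones and cannot exceed $\mathrm{OPT}$. A rule is *Markov* if its decision depends only on the time and the current local state.

In a timing problem, let $W_\pi(x,u)$ be the expected reward of following behavior $\pi$ in silence from state $x$ at time $u$. Suppose the team is synchronized at $(s,t)$ and uses $\pi$ and $\theta$. Let $\Phi(\pi,\theta;v)$ be its expected reward until the next exchange or the horizon, where an exchange at $(x,u)$ pays an additional $v(x,u)-c$.

**Lemma 1.** *(a) We have $\Phi(\pi,\theta;v)=W_\pi(s,t)+J(\theta)$, where $J$ uses the payoffs $f_u(x)=v(x,u)-c-W_\pi(x,u)$ for $t<u<T$.*

*(b) Every first-call problem can be written as a timing problem with $b=1$ and $c=1/4$, in which using $\theta$ and then remaining silent has value $1/2+J(\theta)/4$, and further exchanges are useless.*

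**Proof.** For (a), let the chains run to the horizon. By the Markov property at the first call, the reward that this call cuts off has conditional mean $W_\pi(x,u)$. It is replaced by $v(x,u)-c$.

For (b), use horizon $T+1$. The initial behavior runs the chains and, if uninterrupted, earns $1/2$ in the last step. After an exchange at $(x,u)$, the only available behavior collects $3/4+f_u(x)/4$ and moves every agent to an absorbing state with no reward. ∎

Simple timing methods can fail badly. Suppose agent 1 sees a signal at one uniformly random time in $\{1,\dots,T\}$. The payoff is $1$ at that time and $1/T$ at all other times, so $\mathrm{OPT}=1$. Every predetermined time earns at most $2/T$. So does the myopic rule, which calls at time 1 because this beats never calling. Alternating best responses (Nair et al., 2003) can fail as well: if two agents both call at time 1, no unilateral change has any effect.

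## 4. Sample-and-Sweep for the First-Call Problem

Given $\varepsilon\in(0,1/4)$, choose $\delta=\Theta(\varepsilon/\log(1/\varepsilon))$ so that $51\delta\Lambda\le\varepsilon$, where $\Lambda=1+\ln(1/\delta)$. Put
$$r=\left\lceil\frac{20\Lambda^2}{\delta^2}\right\rceil,\qquad \beta=\frac{\delta^2}{20r^3},\qquad \ell_1=\left\lceil\frac{64}{\delta^2}\ln\frac1\beta\right\rceil,\qquad \ell_2=\left\lceil\frac{64}{\delta^2}\ln\frac T\beta\right\rceil .$$
The algorithm divides the agents into $r$ groups and draws independent joint trajectories $Y^1,\dots,Y^{\ell_2}$. It then tries every short description of what a good profile might do on these trajectories.

**Definition 4 (Sketch).** A sketch consists of:

- A set of *marked* groups.
- A grid $\mathcal T\subseteq\{1,\dots,T+1\}$ that contains $T+1$ and has at most $\Lambda/\delta+1$ elements.
- For each $a\le\ell_1$, an *exact list* of pairs (group, time in $\{1,\dots,T\}$). These lists have total length at most $10\Lambda\ell_1$.
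- For each $a\le\ell_2$, a *rounded list* of pairs (group, time in $\mathcal T$). These lists have total length at most $10\Lambda\ell_2$.

A sketch never names an individual agent. Let $\sigma_g^a$ be the earliest time in the $a$-th exact list that belongs to a group numbered above $g$, or $T+1$ if there is none. Define $\bar\sigma_g^a$ in the same way from the rounded list.

Let $u$ be a trajectory of the agents in groups $1,\dots,g$, and let $(u,Y^a)$ be its completion by the remaining coordinates of $Y^a$. If the earliest call from groups $1,\dots,g$ is at time $t$, the sketch predicts the payoff
$$\hat Q_g(u,t)=\frac1{\ell_1}\sum_{a\le\ell_1}f_{\sigma_g^a}(u,Y^a)\mathbf 1\{\sigma_g^a<t\}+\frac1{\ell_2}\sum_{a\le\ell_2}f_t(u,Y^a)\mathbf 1\{\bar\sigma_g^a\ge t\}.\tag{1}$$

Rules are installed one at a time. Consider agent $i$ in group $g$. Let $U$ be the random trajectory of groups $1,\dots,g$. Let $\rho$ be the earliest call under the rules installed so far, or $T+1$ if there is none. Define the predicted gain from a call by
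$$\gamma_i(t,x)=\mathbb E\big[(\hat Q_g(U,t)-\hat Q_g(U,\rho))\,\mathbf 1\{t<\rho\}\big],\tag{2}$$
where chain $i$ is started in state $x$ at time $t$. This is well defined. The terms of (1) with $\sigma_g^a<t$ cancel, and $\rho$ depends only on other agents, so the expression does not involve $X_i$ before time $t$.

Let $\tilde\gamma_i$ be a Monte Carlo estimate of $\gamma_i$. The *score* of a rule $\theta$ for agent $i$ is
$$\mathrm{sc}_i(\theta)=\mathbb E\big[(\tilde\gamma_i(\theta,X_i(\theta))-17\delta)\,\mathbf 1\{\theta\le T\}\big].$$
The term $17\delta$ is the artificial charge on calls. The *response* of agent $i$ is a rule of maximum score. Finding it is a single-agent stopping problem. Backward induction solves it in time $O(Tm^2)$ and returns a Markov rule that is optimal among all stopping times.

> 1. **Grouping:** Assign each agent to one of the $r$ groups, independently and uniformly.
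> 2. **Sampling:** Draw $Y^1,\dots,Y^{\ell_2}$. For each triple $(i,t,x)$, draw a separate batch of $O(\delta^{-2}\log(2nmT))$ trajectories for estimating (2).
> 3. **Sweep:** For every sketch, start with no rules installed and process $g=1,\dots,r$ as follows. Record the resulting profile.
>    - **Unmarked group:** For each member in turn, compute its response and install it.
>    - **Marked group:** Compute every member's response to the earlier groups. Install the one with the highest score, and make the other members silent.
> 4. **Selection:** Perform steps 1–3 independently $\lceil\log_2(2/\alpha)\rceil$ times. Estimate the values of all recorded profiles on one fresh sample. Return the best profile and its estimate.
>
> **Figure 1:** Sample-and-Sweep, with failure probability $\alpha$.

### 4.1 Near-Optimality of the Sweep

We first construct a good profile that has a short description. It is used only in the analysis.

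**Lemma 2.** *With probability at least $0.9$ over the grouping, there are a profile $\tau$ and a set of marked groups such that:*

1. *$J(\tau)\ge\mathrm{OPT}-3\delta$ and $\sum_i p(\tau_i)\le\Lambda$;*
2. *each unmarked group has total mass at most $\delta$;*
3. *in each marked group, all members but one are silent.*

**Proof.** Start from an optimal profile $\tau^*$. If its total mass exceeds $\Lambda$, list the pairs $(t,i)$ with $t\le T$ lexicographically and add up the probabilities $\Pr(\tau_i^*=t)$. Cancel all calls after the pair at which the sum first reaches $\ln(1/\delta)$. This gives each agent a deadline, so the new rules are stopping times. Their masses $p_i$ sum to between $\ln(1/\delta)$ and $\Lambda$.

If any call survives, the time of the first call is unchanged. By independence, no call survives with probability $\prod_i(1-p_i)\le\delta$. The loss is therefore at most $\delta$. If no cancellation was needed, let $p_i$ be the original masses.

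Now draw the groups, and mark those whose mass exceeds $\delta$. In each marked group, keep a member of largest mass and silence the others. If agent $i$ is silenced, the other members of its group have total mass above $\delta/2$. Their expected mass is at most $\Lambda/r$, so this happens with probability at most $2\Lambda/(r\delta)$.

The expected silenced mass is thus at most $2\Lambda^2/(r\delta)\le\delta/10$. With probability at least $0.9$ it is at most $\delta$, and then silencing loses at most $2\delta$. ∎

Fix such a grouping and such a $\tau$. Let $\sigma_g$ be the earliest call under $\tau$ from the groups above $g$, and define
$$Q_g(u,t)=\mathbb E_Y\, f_{t\wedge\sigma_g(Y)}(u,Y),$$
where $\wedge$ denotes the minimum. For a given sketch, the *exceptional set* $\mathcal E_g$ consists of those $u$ with $\max_t|\hat Q_g(u,t)-Q_g(u,t)|>3\delta$.

**Lemma 3.** *With probability at least $0.7$ over $Y^1,\dots,Y^{\ell_2}$, some sketch has the marks of Lemma 2 and satisfies $\Pr(U\in\mathcal E_g)\le(\delta/r)^2$ for every $g$.*

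**Proof.** Scan the times $1,\dots,T$, accumulating $\sum_i\Pr(\tau_i=t)$. Whenever the total exceeds $\delta$, put the current time in $\mathcal T$ and reset the total. Finally add $T+1$. The grid has the permitted size, and each run of consecutive times outside it carries mass at most $\delta$.

In the $a$-th exact list, record the group and time of every call that $\tau$ makes on $Y^a$. Do the same in the rounded lists, with times rounded up to $\mathcal T$. A list has expected length at most $\Lambda$. By Markov's inequality, both length limits hold with probability at least $0.8$.

Fix $g$ and $u$. The first average in (1) is an empirical mean of
$$\varphi_t(Y)=f_{\sigma_g(Y)}(u,Y)\,\mathbf 1\{\sigma_g(Y)<t\}.$$
Let $D$ be its largest deviation from $\mathbb E\varphi_t$ over all $t$. Symmetrization with independent uniform signs $\xi_a$ gives
$$\mathbb E D\le\frac2{\ell_1}\,\mathbb E\max_t\Big|\sum_{a\le\ell_1}\xi_a\varphi_t(Y^a)\Big|.$$
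Condition on the trajectories and sort them by $\sigma_g(Y^a)$. The sums on the right are then partial sums of one martingale with increments bounded by $1$. Doob's $L^2$ inequality yields $\mathbb ED\le4/\sqrt{\ell_1}\le\delta/2$. One trajectory changes $D$ by at most $2/\ell_1$, so the bounded differences inequality gives
$$\Pr(D>\delta)\le e^{-\ell_1\delta^2/8}\le\beta.$$

By Hoeffding's inequality, the second average in (1) is within $\delta$ of its mean for all $t$, except with probability $2Te^{-\ell_2\delta^2/2}\le\beta$. Rounding changes an indicator only if $\sigma_g^a<t\le\bar\sigma_g^a$. In that case $\sigma_g^a$ lies in the run of non-grid times ending at $t-1$, which has probability at most $\delta$. So the mean is within $\delta$ of $\mathbb E[f_t(u,Y)\mathbf 1\{\sigma_g\ge t\}]$.

This last quantity and $\mathbb E\varphi_t$ add up to $Q_g(u,t)$. Hence each fixed $u$ belongs to $\mathcal E_g$ with probability at most $2\beta$, and the expectation of $\sum_g\Pr(U\in\mathcal E_g)$ is at most $2r\beta$. With probability at least $0.9$, this sum is at most $20r\beta=(\delta/r)^2$. ∎

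Fix this sketch, which does not depend on the batches. The rules installed before agent $i$ is processed do not depend on the batches of agent $i$. Hoeffding's inequality, applied conditionally on those rules, and a union bound show that with probability at least $0.9$,
$$|\tilde\gamma_i(t,x)-\gamma_i(t,x)|\le\delta\quad\text{for all }i,t,x.\tag{3}$$

**Lemma 4.** *If the conclusions of Lemmas 2 and 3 and inequality (3) hold, the sweep for this sketch records a profile of value at least $\mathrm{OPT}-15\delta-34\delta\Lambda$.*

**Proof.** All samples are now fixed, and probabilities refer to a new run of the chains. Let $H_g$ be the value when groups $1,\dots,g$ use their installed rules $\theta_i$ and the other groups use $\tau$. Then $H_0=J(\tau)$, and $H_r$ is the value of the recorded profile.

Consider a member $i$ of group $g$, with $\rho$ as in (2). If the group is unmarked, let $\nu$ be the earliest call under $\tau$ among the members processed after $i$. If it is marked, let $\nu=T+1$. In both cases $\nu$ is independent of $X_i$ and $\Pr(\nu\le T)\le\delta$. For a rule $\theta$ of agent $i$, put
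$$\Delta_i(\theta)=\mathbb E\big[Q_g(U,\rho\wedge\nu\wedge\theta)-Q_g(U,\rho\wedge\nu)\big],\qquad z(\theta)=\Pr(\theta\le T,\ U\in\mathcal E_g).$$

We compare $\Delta_i$ with the score in three steps.

- Deleting $\nu$ changes the integrand only if $\theta\le T$ and $\nu\le T$, and then by at most $4$. The error is at most $4\delta p(\theta)$.
- Replacing $Q_g$ by $\hat Q_g$ changes the integrand only if $\theta\le T$. The change is at most $6\delta$ outside $\mathcal E_g$. It is at most $6$ inside, because $|Q_g|\le1$ and $|\hat Q_g|\le2$. The error is at most $6\delta p(\theta)+6z(\theta)$.
- By the Markov property, the resulting expectation is $\mathbb E[\gamma_i(\theta,X_i(\theta))\mathbf 1\{\theta\le T\}]$. By (3), replacing $\gamma_i$ with $\tilde\gamma_i$ changes it by at most $\delta p(\theta)$.

Together these give
$$\mathrm{sc}_i(\theta)+6\delta p(\theta)-6z(\theta)\ \le\ \Delta_i(\theta)\ \le\ \mathrm{sc}_i(\theta)+28\delta p(\theta)+6z(\theta).\tag{4}$$

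In an unmarked group, switching the members one at a time shows that $H_g-H_{g-1}=\sum_i(\Delta_i(\theta_i)-\Delta_i(\tau_i))$, and we have $\mathrm{sc}_i(\theta_i)\ge\mathrm{sc}_i(\tau_i)$. In a marked group, let $i$ be the member chosen by the sweep and $j$ the member kept in Lemma 2. Then $H_g-H_{g-1}=\Delta_i(\theta_i)-\Delta_j(\tau_j)$ and $\mathrm{sc}_i(\theta_i)\ge\mathrm{sc}_j(\tau_j)$.

Let $\hat P_g$ and $P_g$ be the total masses of the group under the installed rules and under $\tau$. In either case, (4) implies
$$H_g-H_{g-1}\ge6\delta\hat P_g-28\delta P_g-6\sum_{i\in\text{group }g}\big(z(\theta_i)+z(\tau_i)\big).\tag{5}$$

Suppose the members use any rules of total mass $P$, and let $Z$ count those who call. It is a sum of independent indicators, so $\mathbb EZ^2\le P+P^2$. By Cauchy–Schwarz and Lemma 3, the sum of the $z$-values of these rules is
$$\mathbb E[Z\,\mathbf 1\{U\in\mathcal E_g\}]\le(\delta/r)(P+1).$$
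Apply this to both sums in (5). The coefficient of $\hat P_g$ remains nonnegative, so
$$H_g-H_{g-1}\ge-34\delta P_g-12\delta/r.$$
Summing over $g$ and using Lemma 2 proves the claim. ∎

### 4.2 Complexity of the Algorithm

**Theorem 1.** *Let $\varepsilon,\alpha\in(0,1/4)$. With probability at least $1-\alpha$, Sample-and-Sweep returns Markov rules $\theta$ and a number $\hat J$ such that $J(\theta)\ge\mathrm{OPT}-\varepsilon$ and $|\hat J-J(\theta)|\le\varepsilon$. Its running time is*
$$(T/\varepsilon)^{O(\varepsilon^{-2}\log^4(1/\varepsilon))}\,\big(nm\log(1/\alpha)\big)^{O(1)}.$$
*It evaluates $f$ at only $(nmT\varepsilon^{-1}\log(1/\alpha))^{O(1)}$ points. All implied constants are absolute.*

**Proof.** Write each family of lists as one string, with a separator symbol and a padding symbol. The number of sketches is then at most
$$2^r\,(T+1)^{\Lambda/\delta+1}\,(rT+2)^{11\Lambda\ell_1}\,\big(r(\Lambda/\delta+1)+2\big)^{11\Lambda\ell_2}=(T/\delta)^{O(\Lambda^2/\delta^2)}.$$
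Here we used $\ell_1=O(\Lambda/\delta^2)$ and $\ell_2=O(\delta^{-2}\log(T/\delta))$. Each sweep takes time polynomial in $n,m,T$ and $1/\delta$.

The hypotheses of Lemma 4 hold with probability at least $1/2$ in each repetition. They therefore hold in some repetition with probability at least $1-\alpha/2$. The logarithm of the number of recorded profiles is polynomial. So a fresh sample of polynomial size estimates all their values within $\delta$, with probability at least $1-\alpha/2$. The selected profile then loses at most $17\delta+34\delta\Lambda\le\varepsilon$.

Finally, $f$ is evaluated only along the fresh sample and along combinations of one batch trajectory with one $Y^a$. The same polynomial set of points serves all sketches, so its values can be stored. ∎

## 5. Mechanisms with Repeated Communication

We now apply Theorem 1 at every synchronization. A table of plans could have exponential size, so the mechanism is specified by a shared random seed. From the seed, each agent computes the same plan at the synchronized state actually reached. The recursion follows the idea of sparse sampling (Kearns, Mansour, & Ng, 2002). Let $\bar K(\mu)$ be the expected number of exchanges under $\mu$.

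**Theorem 2.** *Let $K\le T$ and $\eta,\alpha\in(0,1/4)$. A seed of polynomially many random draws specifies a mechanism $\hat\mu$ with Markov rules and at most $K$ exchanges. With probability at least $1-\alpha$,*
$$V(\hat\mu)\ \ge\ V(\mu)-\eta\,\big(1+\bar K(\mu)\big)$$
*for every mechanism $\mu$ with at most $K$ exchanges. For some $q=(nmbT\eta^{-1}\log(1/\alpha))^{O(1)}$, the plan at any synchronized state is computed in time*
$$(T/\eta)^{O(\eta^{-2}\log^4(1/\eta))}\cdot q\cdot\min\{|S|,\,q^K\}.$$

**Proof.** Put $\eta'=\eta/9$. Estimate $W_\pi(x,u)$ by an average $\hat W_\pi(x,u)$ of simulated runs, using one fixed part of the seed for all arguments. There are at most $b|S|^2T^2$ arguments, and $\log|S|\le n\log m$. Polynomially many runs therefore make all these estimates accurate within $\eta'$, with probability at least $1-\alpha/2$.

We define a plan and a number $v_k(s,t)\in[0,1]$ for each number $k$ of remaining exchanges. For $k\ge1$ and $\pi\in M(s,t)$, apply Theorem 1, after scaling by $1/2$, to the payoffs
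$$v_{k-1}(x,u)-c-\hat W_\pi(x,u).$$
We obtain a profile $\theta^\pi$ and an estimate $\hat J_\pi$, both with accuracy $\eta'$. For $k=0$, let $\theta^\pi$ be silent and $\hat J_\pi=0$. Set
$$e_\pi=\hat W_\pi(s,t)+\hat J_\pi-3\eta',$$
and let $v_k(s,t)$ be $\max_\pi e_\pi$ truncated to $[0,1]$. If the maximum is positive, the plan is a maximizing pair $(\pi,\theta^\pi)$. Otherwise it is any behavior in the menu, followed in silence.

Each level $k$ uses its own independent part of the seed, shared by all $(s,t,\pi)$. Conditional on $\hat W$ and on the lower levels, its payoffs are fixed. Run Theorem 1 with failure probability $\alpha/(2bT^2|S|)$. Then all estimates and all runs succeed together with probability at least $1-\alpha$. Assume that they do.

By Lemma 1(a), for every profile $\theta$,
$$\Phi(\pi,\theta;v_{k-1})-9\eta'\ \le\ e_\pi\ \le\ \Phi(\pi,\theta^\pi;v_{k-1}).\tag{6}$$
Indeed, $\hat W_\pi(s,t)+\hat J_\pi$ is within $3\eta'$ of the right-hand side, and $\theta^\pi$ is within $3\eta'$ of optimal for the payoffs that use the exact $W_\pi$. For $k=0$, (6) holds with $\theta$ silent and $\Phi=W_\pi(s,t)$.

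Let $V_k(s,t)$ be the true value of following the constructed plans. The right inequality of (6), monotonicity of $\Phi$ in $v$, and $W_\pi\ge0$ give $v_k\le V_k$ by induction. The same argument gives $e_\pi\le1$, so truncation never lowers the maximum.

Now take any $\mu$ with at most $K$ exchanges. Conditional on the entire past and on any random choices of $\mu$, its plan at each synchronization is a behavior together with a profile. Apply the left inequality of (6) at each synchronization, take expectations and add. The intermediate values telescope, and the expected number of synchronizations is $1+\bar K(\mu)$. At the initial state we obtain
$$V(\hat\mu)=V_K\ge v_K\ge V(\mu)-\eta(1+\bar K(\mu)).$$

By the last assertion of Theorem 1, one evaluation of $v_k$ requests only polynomially many values of $v_{k-1}$ and $\hat W$. If computed values are stored, at most $\min\{(K+1)T|S|,\,2q^K\}$ evaluations are needed. ∎

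For a fixed number of agents we may take $K=T$. In polynomial time, the team then does as well, up to $\eta$, as an optimal team that pays $c+\eta$ per exchange. When communication is costly, neither the number of agents nor the number of exchanges needs a bound.

**Corollary 1.** *Fix $c>0$ and $\varepsilon\in(0,1/4)$. With high probability one can obtain a mechanism within $\varepsilon$ of the best of all mechanisms, whose plans are computed in time polynomial in $n,m,b$ and $T$.*

**Proof.** Backward induction gives a mechanism that is optimal from every synchronized state. Its remaining value there is nonnegative and its remaining reward is at most $1$. It therefore expects at most $1/c$ further exchanges, and makes $\lceil2/c\rceil$ or more with probability at most $1/2$.

Let $K=\lceil2/c\rceil\lceil\log_2(2/\varepsilon)\rceil$. Applying the last bound repeatedly, the mechanism reaches $K$ exchanges with probability at most $\varepsilon/2$. Silencing it from then on loses at most $\varepsilon/2$ and keeps $\bar K\le1/c$. Apply Theorem 2 with budget $\min\{K,T\}$ and $\eta=c\varepsilon/4$. ∎

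## 6. Limits of Efficient Timing

### 6.1 The Exponent of the Horizon

We use the randomized form of the Satisfiability Hypothesis (SH) of Stearns and Hunt (1990): for no $\xi>0$ can a bounded-error algorithm decide 3SAT formulas with $N$ clauses in time $2^{O(N^{1-\xi})}$. We do not assume the stronger Exponential Time Hypothesis, whose refutation was announced in 2026 (see MIT Hardness Group et al., 2026).

**Theorem 3.** *Assume SH, and fix $A\ge1$ and $\zeta\in(0,1)$. No bounded-error algorithm finds $\varepsilon$-optimal profiles for two-agent first-call problems with tabulated payoffs in time*
$$2^{\varepsilon^{-A}}\,(mT)^{O(\varepsilon^{-2+\zeta})}.$$
*The same holds for timing problems with two agents, $b=1$ and $c=1/4$.*

In the reduction, a calling time encodes part of a cut in a graph. Signed incidence vectors (Alon & Naor, 2006) and the conversion of Euclidean norms into other norms by random signs (Bhattiprolu et al., 2019) are familiar from hardness proofs for matrix norms. We use three standard facts.

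**(F1)** There are constants $D$ and $\gamma>0$ and a polynomial-time reduction with the following property. It maps a formula with $N$ clauses to a graph with $L\le N(\log N)^{O(1)}$ edges and degrees between $1$ and $D$, together with a number $C\ge L/2$. The maximum cut is at least $C$ if the formula is satisfiable, and at most $(1-\gamma)C$ otherwise. This is the quasi-linear PCP theorem of Dinur (2007), followed by linear-size reductions to bounded-degree Max-Cut (Papadimitriou & Yannakakis, 1991; Alimonti & Kann, 2000).

**(F2)** For fixed $d$, a distribution of $L$ uniform signs that are $d$-wise independent can be constructed in polynomial time, with support size $L^{O(d)}$ (Alon, Babai, & Itai, 1986).

**(F3)** For every $\kappa>0$ there are $d$ and $j_0$ such that any sum $\Sigma_j$ of $j\ge j_0$ uniform, $d$-wise independent signs satisfies $\big|\mathbb E|\Sigma_j|-\sqrt{2j/\pi}\big|\le\kappa\sqrt j$. To see this, let $d,j\to\infty$ along any sequence. Every moment of $\Sigma_j/\sqrt j$ tends to the Gaussian moment, which gives convergence in distribution. The second moments equal $1$, so the first absolute moments converge too.

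**Proof of Theorem 3.** Take the graph from (F1). We may assume that $L$ is large. Choose an even constant $d\ge1+8/\zeta$ that satisfies (F3) with $\kappa=\gamma/40$. Let $y=(y_e)$ be $d$-wise independent signs on the edges, from (F2).

Put $k=\lceil L^{1/(2A)}\rceil$, and divide the vertices into $k$ blocks of size at most $w=\lceil2L/k\rceil$. Orient the edges, and let $o_{v,e}$ be $1$ if $v$ is the tail of $e$ and $-1$ if it is the head. For a block $j$ and an assignment $x$ of signs to its vertices, define
$$h_{j,x}(y)=\sum_{v\in\text{block }j}x_v\sum_{e\ni v}o_{v,e}\,y_e .$$
This linear form has at most $Dw$ nonzero coefficients, each of absolute value at most $2$. Khintchine's inequality and $d$-wise independence give $\mathbb E\,h_{j,x}^d\le s^d$, where $s=2\sqrt{dDw}$. Let $B=\lceil sk^{1/(d-1)}\rceil$, and let $\bar h_{j,x}$ be $h_{j,x}$ truncated to $[-B,B]$. Then
$$\mathbb E|h_{j,x}-\bar h_{j,x}|\le s^d/B^{d-1}\le s/k.\tag{7}$$

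*The instance.* Let $T=2^w+1$. The times $t=2,\dots,T$ name the sign vectors $x(t)\in\{\pm1\}^w$, with unused coordinates ignored in smaller blocks. Agent 2 draws $y$ at time 1 and keeps it. Agent 1 is in a blank state at time 1. At time 2 it moves permanently to a *trap* with probability $1/2$, or to each state $j\in\{1,\dots,k\}$ with probability $1/(2k)$. The payoffs are $f_1=0$ and, for $2\le t\le T$,
$$f_t(\text{trap},y)=-1,\qquad f_t(j,y)=\bar h_{j,x(t)}(y)/B .$$

*Its value.* If agent 1 calls at time 1, the value is $0$, so suppose it does not. Given $y$, a call by agent 2 at a time in $\{2,\dots,T\}$ earns at most $-\frac12+\frac12=0$, because of the trap. Agent 2 therefore needs only two choices: call at time 1 and earn $0$, or remain silent. Agent 1 should then be silent in the trap.

In each state $j$, agent 1 selects a function $\bar h_{j,x}$ by its calling time, or the zero function by silence. When agent 2 responds optimally, the value is the expected positive part of the sum of the selected functions, divided by $2kB$. This is convex in each function, and zero is the average of $\bar h_{j,x}$ and $\bar h_{j,-x}$. Silence in state $j$ is therefore never needed.

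The selections thus form an assignment $x$ of signs to all vertices. Before truncation, their sum is
$$\sum_e\big(x_{\mathrm{tail}(e)}-x_{\mathrm{head}(e)}\big)y_e .$$
This is twice a sum of $\mathrm{cut}(x)$ uniform, $d$-wise independent signs. It has mean zero, so its expected positive part is $\mathbb E|\Sigma_{\mathrm{cut}(x)}|$. By (7) and (F3), if $C^*$ is the maximum cut and $L$ is large,
$$\Big|2kB\cdot\mathrm{OPT}-\sqrt{2C^*/\pi}\Big|\le\kappa\sqrt L+\sqrt{j_0}+s\le\gamma\sqrt L/20 .$$

The two cases of (F1) separate $\sqrt{2C^*/\pi}$ by at least $\gamma\sqrt L/4$. Hence the value of an $\varepsilon$-optimal profile decides satisfiability when
$$\varepsilon=\frac{\gamma\sqrt L}{20kB}=\Theta\big(k^{-1/2-1/(d-1)}\big).$$

*The running time.* We have $\log(mT)=O(L/k)$. Each agent has at most $m$ possible trajectories, so building the instance and evaluating a profile take time $2^{O(L/k)}$. The choice of $d$ gives $\varepsilon^{-2+\zeta}=O(k^{1-\zeta/4})$ and $\varepsilon^{-A}=O(k^A)=O(\sqrt L)$. The supposed algorithm would decide satisfiability in time
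$$2^{O(\sqrt L+Lk^{-\zeta/4})}=2^{O(L^{1-\zeta/(8A)})},$$
which contradicts SH. Lemma 1(b) transfers the argument to timing problems, with accuracy $\varepsilon/4$. ∎

### 6.2 Unrestricted Actions and Cheap Communication

Corollary 1 fails if the menu is replaced by a free choice of domain actions. For two agents and $c=1$, this problem contains free games: each agent draws an independent question and answers with an action. Aaronson et al. (2014, Theorem 6) reduce 3SAT, in time $2^{\tilde O(\sqrt N)}$, to approximating the value of such a game within a constant. A polynomial-time approximation scheme would therefore contradict SH.

For many agents, the running time must also depend on $c$. Let each of $n$ agents store a bit. At time $t<n$, the menu offers two behaviors, which write $0$ or $1$ into the bit of agent $t+1$ and then wait. The final reward is $1$ for one secret string and $0$ for all others. With $c=1/(2n)$, the optimal value is at least $1/2$. For a uniformly random secret, attaining value $1/4$ requires $\Omega(2^n)$ evaluations of the reward. An exponential dependence on $1/c$ is thus unavoidable.

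## 7. Discussion

Goldman and Zilberstein separated the choice of behaviors from the choice of communication times in order to obtain practical algorithms. The results here show that this separation also marks a boundary in computational complexity. Under SH, choosing actions has no polynomial-time approximation scheme even for two agents. Timing costly exchanges has one for every team size and every bounded joint reward. For a single exchange, the exponent of the horizon is $\varepsilon^{-2}$, up to the slack in Theorem 3. The reason is a feature of their protocol: any one agent can interrupt everybody, so only a few of a large team's intended calls can matter.

The guarantees are additive and are measured against the range of the total reward. The running time is polynomial in the number of joint behaviors in a menu, so it does not cover a search over all combinations of local goals for many agents. The constants are large, and we have not tested the algorithm experimentally.

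Two questions remain. For a budget of $K$ exchanges and total error $\varepsilon$, Theorem 2 gives the exponent $\tilde O(K^2/\varepsilon^2)$, and we do not know the optimal dependence on $K$. It is also open whether a similar scheme exists when a call interrupts only some of the agents.
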